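# Stochastic Dynamic Barrier Gradient Descent: Exact Rates Near Regular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the known rates of stochastic dynamic barrier gradient descent (SDBGD) for nonconvex simple bilevel optimization improve on well-behaved problems. We consider Gaussian gradient noise and a *regular* solution, namely a nondegenerate local solution at which the upper-level gradient is nonzero and the lower-level Hessian has rank at least two. Near every such solution, the published schedules drive the multiplier to the edge of stability, and we determine the resulting residuals with exact asymptotic constants. This yields lower bounds for SDBGD on every problem with a regular solution, from nearby initial points for horizon-dependent schedules and from any initial point for anytime schedules. They match the worst-case upper bounds, logarithms included, except for one logarithmic factor in one anytime regime. We also find the exact regularization threshold above which the multiplier stays below the edge.

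## 1 Introduction

We study the simple bilevel program

$$\min_{x\in\mathbb R^n}\Big\{f(x)\colon\ x\in\operatorname*{argmin}_{y\in\mathbb R^n}g(y)\Big\},\tag{P}$$

in which $f$ and $g$ are smooth, possibly nonconvex, and known through stochastic gradients.

Dynamic Barrier Gradient Descent (DBGD), due to Gong et al. [8], moves along $-(\nabla f+\lambda\nabla g)$ with an adaptive multiplier $\lambda$. Cao et al. [4] showed that it finds an $(\varepsilon,\varepsilon)$-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations. Ahmadi et al. [1] regularized the multiplier to handle noise. Cortild et al. [6] then recovered the deterministic iteration count without the rare-visit assumption of [1]. Their method, SDBGD, comes with horizon-dependent and anytime rates indexed by an exponent $a\in(0,1/3)$.

These are worst-case guarantees. One might expect the method to be much faster near a nondegenerate solution, as gradient descent is. We show that it is not. Let $\eta_k$ and $\beta_k$ be the step-size and barrier parameter of the anytime schedule of [6]. Under Gaussian noise, almost every run that accumulates at a regular solution $x^*$ satisfies

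$$\eta_k\hat\lambda_k\to\frac2\mu\qquad\text{and}\qquad\|\nabla g(x_k)\|^2\sim\frac{\mu^2G^2}{4}\,\eta_k^2,$$

and its upper-level residual averages to $\frac12\mu G^2\eta_k\beta_k$. Here $\hat\lambda_k$ is the multiplier, $G=\|\nabla f(x^*)\|$, and $\mu$ is the largest curvature of $g$ orthogonal to $\nabla f(x^*)$. Table 1 lists the consequences.

**Table 1.** Expected squared residuals of the output of SDBGD under the schedules of [6]. The lower bounds hold under Gaussian noise on every problem with a regular solution. The horizon-dependent ones require an initial point near that solution.

| Schedule | Level | Upper bound [6] | Lower bound (this work) |
|---|---|---|---|
| Horizon-dependent | Lower | $K^{-2a}$ | $K^{-2a}$ |
| Horizon-dependent | Upper | $K^{2a-1}$ | $K^{2a-1}$ |
| Anytime | Lower | $K^{-2a}\log K$ | $K^{-2a}\log K$ |
| Anytime, $a<1/4$ | Upper | $K^{-2a}$ | $K^{-2a}$ |
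| Anytime, $a=1/4$ | Upper | $K^{-1/2}\log K$ | $K^{-1/2}\log K$ |
| Anytime, $a>1/4$ | Upper | $K^{2a-1}\log K$ | $K^{2a-1}$ |

We know of no earlier instance-wise lower bound for a dynamic barrier method. Oracle lower bounds, such as [2] for single-level problems and [9] for general bilevel problems with a strongly convex lower level, apply to all algorithms but use hard functions that change with the target accuracy. Our bounds concern one family of algorithms and hold on a fixed problem, which may be two-dimensional and strongly convex at the lower level.

The relation $\eta\lambda\mu=2$ is a form of the *edge of stability*, observed for gradient descent by Cohen et al. [5]. Arora et al. [3] proved that perturbed normalized gradient descent oscillates near a manifold of minimizers. Damian et al. [7] explained the edge through a feedback caused by third derivatives. Their tracking theorem covers a limited horizon, and assumes a single unstable eigenvalue and a lower bound on the oscillation. We borrow their picture of self-stabilization. Here, however, the feedback comes from the multiplier, and is present even for linear $f$ and quadratic $g$. We need neither a simple top eigenvalue nor an assumption on the oscillation.

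**Contributions.** For Gaussian noise and a range of power-law schedules, we determine the asymptotics of the multiplier and of both residuals near every regular solution (Theorem 1). The lower-level minimizers need not be isolated. We deduce the lower bounds of Table 1, which persist under any polynomial increase of the batch-sizes (Corollary 3). We finally locate a sharp transition in the regularization parameter. Above it, with $a=1/4$, the local average of the upper-level residual drops from order $K^{-1/2}$ to $\mathcal O(K^{-1}\log K)$ (Proposition 4).

## 2 Problem Setup and Stationarity

Let $f,g\colon\mathbb R^n\to\mathbb R$ be continuously differentiable, and define the upper-level residual

$$\mathcal R(x)=\min_{\lambda\ge0}\|\nabla f(x)+\lambda\nabla g(x)\|^2 .$$

Following [4], a point $x$ is *$(\varepsilon_f,\varepsilon_g)$-stationary* if $\mathcal R(x)\le\varepsilon_f$ and $\|\nabla g(x)\|^2\le\varepsilon_g$. The analysis in [6] uses one particular multiplier, so lower bounds on $\mathcal R$ also apply to the residual used there.

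**Definition (Regular Solution).** A point $x^*$ is a *regular solution* if $f$ is $C^2$ and $g$ is $C^3$ near $x^*$, and the following hold.

1. The point $x^*$ is a local minimizer of $g$. Near $x^*$, the set $S=\{x\colon g(x)=g(x^*)\}$ is a $C^2$ submanifold, possibly a single point, with tangent spaces $T_yS=\ker\nabla^2g(y)$.
2. The point $x^*$ is a local minimizer of $f|_S$, at which the Hessian of $f|_S$ is positive definite.
3. It holds that $\nabla f(x^*)\ne0$ and $\operatorname{rank}\nabla^2g(x^*)\ge2$.

The first condition is the Morse–Bott property, the geometric form of a local Polyak–Łojasiewicz inequality [11]. The second is the usual second-order sufficient condition. In particular, if $n\ge2$, every local minimizer of $g$ with $\nabla^2g(x^*)\succ0$ and $\nabla f(x^*)\neq0$ is regular. Given a regular solution, we write

$$c=\nabla f(x^*),\quad G=\|c\|,\quad H=\nabla^2g(x^*),\quad P=I-\frac{cc^\top}{G^2},\quad\mu=\lambda_{\max}(PHP).$$

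The second condition gives $c\in\operatorname{range}H$, and the third gives $\mu>0$.

We use the noise model of the experiment in [6], with arbitrarily small variance.

**Assumption 1.** The mini-batch gradients at step $k$ are $\nabla f_k=\nabla f(x_k)+\xi_k$ and $\nabla g_k=\nabla g(x_k)+\zeta_k$. The errors $\xi_k\sim\mathcal N(0,\sigma_f^2I/B_{f,k})$ and $\zeta_k\sim\mathcal N(0,\sigma_g^2I/B_{g,k})$ are all independent, with $\sigma_f>0$ and $\sigma_g\ge0$.

## 3 SDBGD at the Edge of Stability

Fix $x_0\in\mathbb R^n$ and $\omega\in\{0,1\}$. For $k\ge0$, consider the iteration

$$\hat\lambda_k=\frac{[\beta_k(\|\nabla g_k\|^2+\omega\rho_k)-\langle\nabla f_k,\nabla g_k\rangle]_+}{\|\nabla g_k\|^2+\rho_k},\qquad\hat d_k=\nabla f_k+\hat\lambda_k\nabla g_k,\qquad x_{k+1}=x_k-\eta_k\hat d_k.\tag{1}$$

The case $\omega=0$ is SDBGD. The case $\omega=1$ is Algorithm 1 of [1], without the bad-region switch that is added there for the complexity theorem. The case $\rho_k=0$ is DBGD with perturbed gradients.

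We set $t_k=K$ for *horizon-dependent* schedules and $t_k=k+1$ for *anytime* schedules.

**Assumption 2.** The parameters are $\eta_k=\bar\eta t_k^{-a}$, $\beta_k=\bar\beta t_k^{-b}$ and $\rho_k=\bar\rho t_k^{-p}$, where $\bar\eta,\bar\beta,a,b>0$, $a+b<1$, $\bar\rho\ge0$ and $p\ge3a+b$. The batch-sizes are deterministic, $B_{f,k}$ is at most polynomial in $t_k$, and

$$\frac{\sigma_f^2}{B_{f,k}}+\frac{\sigma_g^2}{\rho_kB_{g,k}}=\mathcal O(t_k^{-e})\quad\text{for some }e>a+b.$$

If $\bar\rho=0$, we require $\sigma_g=0$ and read $0/0$ as $0$.

The behavior of (1) depends on the constants

$$\kappa=\lim_{t_k\to\infty}\frac{\rho_k}{\beta_k\eta_k^3},\qquad\kappa_*=\frac{\mu^3G^2}{8},\qquad s_*=\max\Big\{\frac\mu2,\Big(\frac\kappa{G^2}\Big)^{1/3}\Big\},\qquad\Gamma=\frac{\mu G^2}2\Big[1-\frac\kappa{\kappa_*}\Big]_+.$$

Let $I_K$ be the set of integers in $[0,K]$ in the horizon-dependent case, and in $[K/8,K]$ in the anytime case. Let $J_K$ be the set of integers in $[K/2,K]$. All proofs are in Appendix A.

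**Theorem 1 (Exact Asymptotics).** *Let $x^*$ be a regular solution, and let Assumptions 1 and 2 hold. There exist $r>0$ and a sequence $\epsilon_K\to0$ such that, for all large $K$, the following holds with probability at least $1-K^{-2}$. If $\|x_{k_0}-x^*\|\le r$ for some $k_0\in I_K$ with $k_0\le K/4$, then*

$$\|x_k-x^*\|+\Big|\eta_k\hat\lambda_k-\frac1{s_*}\Big|+\Big\|\frac{\nabla g(x_k)}{\eta_k}+s_*c\Big\|\le\epsilon_K\quad\text{for all }k\in J_K,\tag{2}$$

*and*

$$\left|\frac{\sum_{k\in J_K}\mathcal R(x_k)}{\sum_{k\in J_K}\eta_k\beta_k}-\Gamma\right|\le\epsilon_K.\tag{3}$$

Informally, the barrier shrinks $\nabla g$, so the multiplier must grow in order to cancel $\nabla f$. If $\kappa<\kappa_*$, it grows until $\eta_k\hat\lambda_k\mu$ exceeds $2$. The iterates then oscillate orthogonally to $c$, which raises $g$ and lowers the multiplier. The oscillation must on average undo the work of the barrier, and this determines $\Gamma$.

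**Corollary 2 (Anytime Limits).** *In the setting of Theorem 1, use an anytime schedule, and let $\mathcal A$ be the event that $x^*$ is an accumulation point of $(x_k)$. Almost surely on $\mathcal A$, (2) and (3) hold for all large $K$. In particular,*

$$x_k\to x^*,\qquad\eta_k\hat\lambda_k\to1/s_*,\qquad\|\nabla g(x_k)\|/\eta_k\to s_*G.$$

*If $\bar\rho>0$, then $\mathbb P(\mathcal A)>0$ for every $x_0$.*

The schedules of [6] take $\omega=0$, $a\in(0,1/3)$ and

$$\eta_k\propto t_k^{-a},\quad\beta_k\propto t_k^{3a-1},\quad\rho_k\propto t_k^{2a-2},\quad B_{f,k}\propto t_k^{2-4a},\quad B_{g,k}\propto t_k^{4-6a}.\tag{4}$$

They satisfy Assumption 2 with $e=2-4a$ and $\kappa=0$. The output is $x_{N_K}$, where the independent index $N_K\in\{0,\dots,K-1\}$ has $\mathbb P(N_K=k)\propto\eta_k\beta_k$.

The upper bounds of Table 1 are proved in [6] under the following hypotheses: $f$ and $g$ are $L_f$- and $L_g$-smooth, $\|\nabla f\|\le G_f$, $\inf f>-\infty$, $\operatorname{argmin}g\ne\emptyset$, the variances are bounded, $\eta_k<(2L_f+4L_g)^{-1}$ and $\beta_k<1$.

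**Corollary 3 (Lower Bounds).** *Let $x^*$ be a regular solution and let Assumption 1 hold. Use Schedule (4), or the same schedule with larger polynomial batch-sizes.*

1. ***(Horizon-Dependent)*** *If $\|x_0-x^*\|\le r$, then*
$$\mathbb E[\mathcal R(x_{N_K})]=\Omega(K^{2a-1})\quad\text{and}\quad\mathbb E\|\nabla g(x_{N_K})\|^2=\Omega(K^{-2a}).$$
2. ***(Anytime)*** *For every $x_0$, it holds that $\mathbb E\|\nabla g(x_{N_K})\|^2=\Omega(K^{-2a}\log K)$ and*
$$\mathbb E[\mathcal R(x_{N_K})]=\begin{cases}\Omega(K^{-2a})&\text{if }0<a<1/4,\\ \Omega(K^{-1/2}\log K)&\text{if }a=1/4,\\ \Omega(K^{2a-1})&\text{if }1/4<a<1/3,\end{cases}$$
*with constants that may depend on $x_0$. If moreover $g$ is strongly convex and the hypotheses of [6] hold, then $\mathbb P(\mathcal A)=1$.*

Near every regular solution, the horizon-dependent schedule with $a=1/4$ therefore needs $\Omega(\varepsilon^{-2})$ iterations to bring its expected residuals below $\varepsilon$. With the batch-sizes in (4), this amounts to $\Omega(\varepsilon^{-4})$ upper-level and $\Omega(\varepsilon^{-7})$ lower-level oracle calls. We do not claim that these batch-sizes are necessary. By (2), selecting the best iterate of $J_K$ does not improve the lower-level rate either.

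The upper-level rate, in contrast, improves once the regularization crosses the threshold.

**Proposition 4 (Above the Threshold).** *If $\kappa>\kappa_*$, the conclusion of Theorem 1 also includes*

$$\frac1K\sum_{k\in J_K}\mathcal R(x_k)=\mathcal O\big(K^{-e}\log K+K^{-2(a+b)}+K^{-(3a+b)}+K^{-1}\big).$$

For example, take Schedule (4) with $a=1/4$, and change only the regularization, to $\rho_k=\kappa\beta_k\eta_k^3$. The average above is of order $K^{-1/2}$ for every $\kappa\in(0,\kappa_*)$, and is $\mathcal O(K^{-1}\log K)$ for every $\kappa>\kappa_*$. Any $\kappa>L_g^3G_f^2/8$ lies above the threshold. The lower-level residual remains of order $K^{-1/2}$ on both sides.

## 4 Illustration

Let $f(x)=x_1$ and $g(x)=\frac12\|x\|^2$ on $\mathbb R^2$, so that $\mu=G=1$. Take exact gradients, $\rho=0$, and constant parameters with $\eta\beta<1$. At the two points

$$x^\pm=\frac\eta2\left(-1,\ \pm\sqrt{\frac{\eta\beta}{2-\eta\beta}}\right),$$

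the multiplier equals $\beta+(2-\eta\beta)/\eta=2/\eta$, and Iteration (1) exchanges $x^+$ and $x^-$. Along this cycle,

$$\|\nabla g(x^\pm)\|^2=\frac{\eta^2}{4-2\eta\beta}\quad\text{and}\quad\mathcal R(x^\pm)=\frac{\eta\beta}2,$$

in agreement with the constants of Theorem 1. On the invariant half-line $\{x_1<0,\ x_2=0\}$, each step instead multiplies the iterate by $1-\eta\beta$. The condition $\sigma_f>0$ therefore cannot simply be dropped.

In the experiment of [6], $g(x)=2-\cos x_1-\exp(-x_2^2/2)$. Each minimizer $(2\pi m,0)$ is a regular solution with $\mu=1$ and $G<1$, so Corollary 3 applies. Our results are asymptotic, however. With the constants chosen there, $\rho_k/(\beta_k\eta_k^3)=16000\,t_k^{-1/2}$ exceeds $\kappa_*$ for more than $10^{10}$ steps, which is far beyond the reported run.

## 5 Conclusion

Under Gaussian noise, SDBGD attains its worst-case rates near every regular solution, with one logarithmic factor left undecided. The cause is an instability of the discrete dynamics, which polynomially larger batches do not remove. The limits in Theorem 1 are the same for the numerators of [1] and [6]. Within Assumption 2, the regime is decided by the size of $\rho_k$ relative to $\beta_k\eta_k^3$.

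**Open Question.** Our proof uses noise to leave unstable configurations within $\log^2K$ steps. With exact gradients the escape may be much slower, and the multiplier may overshoot the edge.

> *Does exact DBGD obey lower bounds of the same order from almost every initial point near a regular solution?*

## References

[1] M. M. Ahmadi, J. Cao, A. Mokhtari, and E. Yazdandoost Hamedani. Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957, 2026.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365, 2019.

[3] S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.

[4] J. Cao, R. Jiang, E. Yazdandoost Hamedani, and A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.

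[5] J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.

[6] D. Cortild, M. Staudigl, J. Peypouquet, and C. Cartis. Stochastic nonconvex bilevel optimization: Improved rates without rare-visit assumption. arXiv:2609.06580, 2026.

[7] A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. arXiv:2209.15594, 2022.

[8] C. Gong, X. Liu, and Q. Liu. Automatic and harmless regularization with constrained and lexicographic optimization: A dynamic barrier approach. NeurIPS, 2021.

[9] Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

[10] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.

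[11] Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions. *Mathematical Programming*, 2024.

## A Proofs

We work under Assumptions 1 and 2, normalize $x^*=0$ and $f(0)=g(0)=0$, and take $K$ sufficiently large. The positive constants $C,\gamma$, and those hidden in $\mathcal O$ and $\asymp$, depend only on the problem and the schedule. Inside an argument that fixes a parameter $\epsilon$ or $s$, they may also depend on it. Unless stated otherwise, $o(\cdot)$ refers to $K\to\infty$, uniformly over the steps and outcomes under consideration.

We abbreviate

$$\theta_k=\eta_k\beta_k,\qquad\kappa_k=\frac{\rho_k}{\beta_k\eta_k^3},\qquad c_k=\nabla f_k,\qquad z_k=\frac{\nabla g_k}{\eta_k},\qquad\Lambda_k=\eta_k\hat\lambda_k,$$

$$m_k=\theta_k\big(\|z_k\|^2+\omega\kappa_k\theta_k-\kappa_k\Lambda_k\big),\qquad\eta=\eta_K,\qquad\theta=\theta_K,\qquad L=\lceil\log^2K\rceil.$$

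In these variables, (1) reads

$$\hat d_k=c_k+\Lambda_kz_k,\qquad\Lambda_k=\frac{[\theta_k\|z_k\|^2+\omega\kappa_k\theta_k^2-\langle c_k,z_k\rangle]_+}{\|z_k\|^2+\kappa_k\theta_k}.\tag{5}$$

For $k\in I_K$, we have $\eta_k\asymp\eta$, $\theta\le\theta_k\le C\theta$, $\eta_k/\eta_{k+1}=1+\mathcal O(1/K)$ and $\kappa_k=\kappa+o(1)$. If $\kappa>0$, then $\kappa_k=\kappa$.

Let $\nu=C_\nu K^{-e/2}\sqrt{\log K}$. We call step $k$

- *clean* if $\|\xi_k\|\le\nu$ and $\|\zeta_k\|\le\nu\sqrt{\rho_k}$;
- *quiet* if $\|\hat d_k\|^2\le\theta\log^3K$.

By Gaussian tail bounds, we may fix $C_\nu$ so that all steps of $I_K$ are clean with probability at least $1-K^{-3}$. Assumption 2 gives

$$\nu^2=o(\theta),\qquad\theta\log^3K=o(\eta),\qquad\theta^{-1}\log^2K=o(K).\tag{6}$$

Finally, with $H^+$ the pseudoinverse of $H$, let $\langle u,v\rangle_*=\langle u,H^+v\rangle$, $\|u\|_*^2=\langle u,u\rangle_*$ and $q=\|c\|_*^2>0$.

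### A.1 Preliminary Results

The first lemma adapts the multiplier properties of [6].

**Lemma 5 (Multiplier Identities).** *It holds that $\langle z_k,\hat d_k\rangle\ge m_k$, with equality if $\Lambda_k>0$, and*

$$\langle c_k,\hat d_k\rangle=\|\hat d_k\|^2-\Lambda_km_k.\tag{7}$$

*If $k\in I_K$ is clean and $\|x_k\|\le1$, then*

$$\|\hat d_k\|+\Lambda_k\|z_k\|\le C,\qquad(\eta_k^{-1}+\hat\lambda_k)\|\zeta_k\|\le C\nu,\qquad\Lambda_km_k\le C\theta(1+\|z_k\|).\tag{8}$$

*Proof.* If $\Lambda_k>0$, clearing the denominator in (5) gives $\langle z_k,\hat d_k\rangle=m_k$. If $\Lambda_k=0$, the bracket in (5) is nonpositive, which is the claimed inequality. Equality (7) follows from $c_k=\hat d_k-\Lambda_kz_k$.

Next, $\hat\lambda_k\le\beta_k+\|c_k\|\|\nabla g_k\|/(\|\nabla g_k\|^2+\rho_k)$, so $\hat\lambda_k\|\nabla g_k\|$ and $\hat\lambda_k\sqrt{\rho_k}$ are bounded. Together with $\sqrt{\rho_k}/\eta_k=\sqrt{\kappa_k\theta_k}$, this proves the first two bounds in (8). The third follows from the first and from $\Lambda_k(\omega\theta_k-\Lambda_k)\le\theta_k^2$. ∎

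Let $\bar x$ denote a nearest point to $x$ in $S$, and let $\delta(x)=\|x-\bar x\|$. Note that $\delta(x)\le\|x\|$ and $\|\bar x\|\le2\|x\|$.

**Lemma 6 (Local Geometry).** *There exists $r_0\in(0,1]$ such that, for $\|x\|\le r_0$ and all $\lambda\ge0$,*

$$\|\nabla g(x)\|\asymp\delta(x),\quad g(x)\asymp\delta(x)^2,\quad f(\bar x)\asymp\|\bar x\|^2,\quad|f(x)-f(\bar x)|\le C\delta(x),\tag{9}$$

$$\|\bar x\|\le C\big(\|\nabla f(x)+\lambda\nabla g(x)\|+\delta(x)\big).\tag{10}$$

*Moreover, as $x\to0$, we have $\nabla g(x)=H(x-\bar x)+o(\delta(x))$ and*

$$g(x)=\tfrac12\|\nabla g(x)\|_*^2+o(\delta(x)^2),\qquad f(x)-f(\bar x)=\langle c,\nabla g(x)\rangle_*+o(\delta(x)).\tag{11}$$

*Proof.* For small $r_0$, the point $\bar x$ is a local minimizer of $g$. The rank of $\nabla^2g$ is constant along $S$, so the nonzero eigenvalues of $\nabla^2g(\bar x)$ are positive and bounded away from zero. Since $x-\bar x$ is orthogonal to its kernel, Taylor expansion at $\bar x$ gives the first two estimates in (9). The third follows from the second-order condition on $f|_S$, and the fourth from local Lipschitz continuity.

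Let $T$ be the orthogonal projector onto $T_{\bar x}S$. The second-order condition also gives $\|\bar x\|\le C\|T\nabla f(\bar x)\|$. As $T\nabla^2g(\bar x)=0$, we have $\|T\nabla g(x)\|\le C\delta(x)^2\le C\delta(x)\|\nabla g(x)\|$. With $d=\nabla f(x)+\lambda\nabla g(x)$, it follows that

$$\|T\nabla f(x)\|\le\|d\|+C\delta(x)\|\lambda\nabla g(x)\|\le\|d\|+C\delta(x)\big(\|d\|+\|\nabla f(x)\|\big).$$

Since $\|\nabla f(x)-\nabla f(\bar x)\|\le C\delta(x)$, this proves (10).

As $x\to0$, Taylor expansion gives the formula for $\nabla g(x)$, as well as $g(x)=\frac12\langle H(x-\bar x),x-\bar x\rangle+o(\delta(x)^2)$ and $f(x)-f(\bar x)=\langle c,x-\bar x\rangle+o(\delta(x))$. These imply (11), because $c\in\operatorname{range}H$. ∎

**Lemma 7 (Drift Bound).** *Let $(Y_k)_{k_1\le k\le K}$ satisfy $|Y_k|\le C$ and $Y_{k+1}-Y_k\le C\theta$. Suppose that $Y_{k+L}\le Y_k-\gamma\theta L$ whenever $k+L\le K$ and $Y_k,\dots,Y_{k+L-1}\ge\ell$. Then $Y_k\le\ell+C\theta L$ for all $k\ge k_1+L+2C/(\gamma\theta)$.*

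*Proof.* By boundedness, the sequence cannot stay at or above $\ell$ for more than $2C/(\gamma\theta L)$ consecutive blocks of length $L$. Hence, for $k$ as in the statement, there is a last index $j\le k$ with $Y_j<\ell$. Complete blocks between $j+1$ and $k$ do not increase $Y$. At most $L$ other steps lie between $j$ and $k$, and each adds at most $C\theta$. ∎

By (6), the waiting time in Lemma 7 is $o(K)$, and the overshoot $C\theta L$ is $o(1)$.

### A.2 Energy Identities and Confinement

Write $\delta_k=\delta(x_k)$, and define

$$\Phi_k=\frac{f(x_k)}{\eta_k},\qquad\Psi_k=\frac{g(x_k)}{\eta_k^2},\qquad M_k=1+\frac{\delta_k^2}{\eta^2}+\frac{\|\bar x_k\|^2}\eta.$$

As in [4, 6], we combine the two objectives with a weight of order $\eta_k$. Unlike there, we need two-sided estimates.

**Lemma 8 (Energy Identities).** *If $k\in I_K$ is clean and $\|x_k\|\le r_0/2$, then*

$$\Phi_{k+1}-\Phi_k=-\|\hat d_k\|^2+\Lambda_km_k+\mathcal O(\mathcal E_k),\tag{12}$$

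$$\Psi_{k+1}-\Psi_k=-\langle z_k,\hat d_k\rangle+\tfrac12\langle H\hat d_k,\hat d_k\rangle+\mathcal O(\mathcal E_k),\tag{13}$$

*where $\mathcal E_k=\nu\|\hat d_k\|+(\eta+\|x_k\|)\|\hat d_k\|^2+M_k/K$. Moreover,*

$$\|\bar x_k\|\le C(\|\hat d_k\|+\nu+\delta_k).\tag{14}$$

*Proof.* Taylor expansion gives

$$f(x_{k+1})/\eta_k=\Phi_k-\langle c_k-\xi_k,\hat d_k\rangle+\mathcal O(\eta\|\hat d_k\|^2),$$

$$g(x_{k+1})/\eta_k^2=\Psi_k-\langle z_k-\zeta_k/\eta_k,\hat d_k\rangle+\tfrac12\langle H\hat d_k,\hat d_k\rangle+\mathcal O\big((\eta+\|x_k\|)\|\hat d_k\|^2\big).$$

Both right-hand sides are $\mathcal O(M_k)$ by (8) and (9). Replacing $\eta_k$ by $\eta_{k+1}$ on the left therefore costs $\mathcal O(M_k/K)$. Now (12) and (13) follow from (7) and (8). For (14), apply (10) with $\lambda=\hat\lambda_k$ and use (8). ∎

**Lemma 9 (Confinement).** *There exists $r>0$ with the following property. If all steps of $I_K$ are clean, and $\|x_{k_0}\|\le r$ for some $k_0\in I_K$ with $k_0\le K/4$, then $M_k\le C$ for $K/3\le k\le K+1$.*

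*Proof.* Let $s=1+\|H\|/2$. By (9), there is a constant $C_0$ such that $V_k=\Psi_k+s\Phi_k+C_0\asymp M_k$ whenever $\|x_k\|\le r_0$. For $\|x_k\|\le r_0/2$, Lemmas 5 and 8 give

$$V_{k+1}-V_k\le-\|\hat d_k\|^2-(1-s\Lambda_k)m_k+C\mathcal E_k.$$

Since $\Lambda_k\|z_k\|\le C$, and $(1-s\Lambda)(\Lambda-\omega\theta_k)$ is bounded above in $\Lambda$,

$$-(1-s\Lambda_k)m_k=\theta_k\big[-\|z_k\|^2+s\Lambda_k\|z_k\|^2+\kappa_k(1-s\Lambda_k)(\Lambda_k-\omega\theta_k)\big]\le-\tfrac\theta2\|z_k\|^2+C\theta.$$

By (9) and (14), $M_k\le C(1+\|z_k\|^2+\|\hat d_k\|^2/\eta)$. Using (6), we may thus fix a small $r_1\le r_0/2$ such that $\|x_k\|\le r_1$ implies

$$V_{k+1}-V_k\le-\tfrac12\|\hat d_k\|^2-\tfrac\theta2\|z_k\|^2+C\theta+CM_k/K\le-\gamma\theta V_k+C\theta.$$

Let $r\le r_1$, and suppose inductively that $\|x_j\|\le r_1$ for $k_0\le j<k$. Then $\|x_k\|\le r_1+C\eta\le r_0$ and, with constants independent of $r$,

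$$M_j\le C+C(1-\gamma\theta)^{j-k_0}r^2/\eta^2\quad\text{for }k_0\le j\le k.$$

We distinguish two cases.

- If $k-k_0\ge\theta^{-1}\log^2K$, then $M_k\le C$, and so $\|x_k\|=\mathcal O(\sqrt\eta)\le r_1$.
- Otherwise, we use $\delta_j\le C\eta+Cr(1-\gamma\theta)^{(j-k_0)/2}$. The expansion of $f$ in the proof of Lemma 8, together with (7) and (8), gives
$$f(x_{j+1})-f(x_j)\le\eta_j(\Lambda_jm_j+\nu^2)\le C\theta(\eta+\delta_j).$$
Summing yields $f(x_k)\le Cr+C\eta\log^2K$. By (9), $\|x_k\|\le C\sqrt r+o(1)$, which is at most $r_1$ if $r$ is small enough.

This closes the induction. By (6), every $k\ge K/3$ falls in the first case. ∎

Under the hypotheses of Lemma 9, the following hold for $K/3\le k\le K$. The quantities $z_k,\Phi_k,\Psi_k$ are bounded, $x_k=\mathcal O(\sqrt\eta)$, $c_k=c+o(1)$, and $\mathcal E_k=o(\|\hat d_k\|^2+\theta)$. By Lemma 6 and (14), $z_k$ is within $o(1)$ of $\operatorname{range}H$, and

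$$\Psi_k=\tfrac12\|z_k\|_*^2+o(1),\qquad\Phi_k=\langle c,z_k\rangle_*+h_k+o(1),\qquad0\le h_k\le C\frac{\|\hat d_k\|^2}\eta+o(1),\tag{15}$$

where $h_k=f(\bar x_k)/\eta_k$. In particular, $h_k=o(1)$ at quiet steps. Whenever $\hat d_k=o(1)$, we have $\Lambda_kz_k=-c+o(1)$, so that $\Lambda_k>0$ and

$$s_k:=1/\Lambda_k=\mathcal O(1),\qquad z_k=-s_k(c+o(1)).\tag{16}$$

### A.3 Instability Beyond the Edge

We call a step *$\epsilon$-unstable* if it is clean and quiet, $\|x_k\|\le\eta^{1/3}$, and $\Lambda_k\ge2/\mu+\epsilon$. The next proof uses the coupling idea of Jin et al. [10]. The added difficulty is that $\Lambda_k$ depends on the trajectory and has no upper bound.

**Lemma 10 (Escape).** *Fix $\epsilon>0$. For large $K$, the probability that $I_K$ contains $L$ consecutive $\epsilon$-unstable steps is at most $K^{-3}$.*

*Proof.* Let $v$ be a unit eigenvector of $PHP$ for $\mu$, so that $Pv=v$ and $PHv=\mu v$. Fix $k$, and condition on all the noise except $\alpha=\langle\xi_k,v\rangle$. Suppose that two values $\alpha\ne\alpha'$ both make steps $k,\dots,k+L-1$ $\epsilon$-unstable. We mark the second trajectory with primes and set $w_j=x_j-x_j'$.

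*Difference of the directions.* Consider one of these steps $j$, and drop the index from $z,\Lambda,\hat d$. Since $\Lambda z=-c+o(1)$, we have $\|z\|\asymp1/\Lambda\le\mu/2$ and $z/\|z\|=-c/G+o(1)$. The equality $\langle z,\hat d\rangle=m_j$ gives

$$\kappa_j\theta_j(\Lambda-\omega\theta_j)=\theta_j\|z\|^2-\langle z,\hat d\rangle=o(\|z\|),$$

and hence $\kappa_j\theta_j=o(\|z\|^2)$. The same holds with primes.

By symmetry, suppose that $\Lambda\ge\Lambda'$ at this step. With $y=c_j-c_j'+\Lambda(z-z')$, we have $\hat d-\hat d'=y+(\Lambda-\Lambda')z'$. Subtracting $\langle z',\hat d'\rangle=m_j'$ from $\langle z,\hat d\rangle=m_j$ yields

$$(\Lambda-\Lambda')(\|z'\|^2+\kappa_j\theta_j)=-\langle z',y\rangle+\langle z-z',\theta_j(z+z')-\hat d\rangle.$$

The last term is $o(\|z-z'\|)$, and $1/\|z'\|\le C\Lambda$. Writing $\bar\Lambda_j=\max\{\Lambda_j,\Lambda_j'\}$, we obtain

$$\hat d-\hat d'=P(c_j-c_j')+\bar\Lambda_jP(z-z')+o\big(\|c_j-c_j'\|+\bar\Lambda_j\|z-z'\|\big).$$

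At $j=k$, we have $z=z'$ and $c_k-c_k'=(\alpha-\alpha')v$. At later steps the noise is shared, so $c_j-c_j'=\mathcal O(\|w_j\|)$ and $\eta_j(z-z')=(H+o(1))w_j$. Therefore

$$w_{k+1}=-\eta_k(\alpha-\alpha')(v+o(1)),\qquad w_{j+1}=(I-\bar\Lambda_jPH)w_j+o(\bar\Lambda_j\|w_j\|)\quad\text{for }j>k.\tag{17}$$

*Growth of the difference.* The matrix $Q=H+I-HH^+$ is positive definite. Since $c\in\operatorname{range}H$, we have $QPH=HPH$, so $PH$ is self-adjoint for the inner product defined by $Q$. Its eigenvalues are those of $PHP$. They lie in $[0,\mu]$ and include $0$. Let $\mu'$ be the largest one below $\mu$.

Decompose $w=w^++w^-$, orthogonally for $Q$, with $w^+$ in the eigenspace of $\mu$. Set

$$A_j=\max\{1,\bar\Lambda_j\mu'-1\},\qquad\gamma=\min\Big\{\mu-\mu',\ \mu-\frac2{2/\mu+\epsilon}\Big\}>0.$$

The map $I-\bar\Lambda_jPH$ multiplies $\|w^-\|_Q$ by at most $A_j$, and $\|w^+\|_Q$ by $\bar\Lambda_j\mu-1\ge A_j+\gamma\bar\Lambda_j$. If $\|w_j^-\|_Q\le\|w_j^+\|_Q$, the error in (17) has $Q$-norm at most $\frac\gamma2\bar\Lambda_j\|w_j^+\|_Q$, and so

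$$\|w_{j+1}^+\|_Q\ge\big(A_j+\tfrac\gamma2\bar\Lambda_j\big)\|w_j^+\|_Q\ge\|w_{j+1}^-\|_Q.$$

This condition holds at $j=k+1$ by (17). It thus persists, and $\|w_j^+\|_Q$ grows by a factor of at least $1+\gamma/\mu$ per step. As $\|w_{k+L-1}\|\le2\eta^{1/3}$, we conclude that

$$|\alpha-\alpha'|\le C\eta^{-1}(1+\gamma/\mu)^{-L}.$$

The right-hand side decays faster than any power of $K$, whereas the density of $\alpha$ is at most $C\sqrt{B_{f,k}}$, which is polynomial in $K$. A union bound over $k$ finishes the proof. ∎

Since Lemma 10 holds for each fixed $\epsilon$, it also holds along a sequence $\epsilon_K'\to0$ that decreases slowly enough. Let $\mathcal G_K$ be the event that all steps of $I_K$ are clean and that no $L$ consecutive ones are $\epsilon_K'$-unstable. Then $\mathbb P(\mathcal G_K)\ge1-K^{-2}$. The same proofs give this bound conditionally on the noise preceding $I_K$.

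**Until the end of Section A.5, we work on $\mathcal G_K$ and assume that $\|x_{k_0}\|\le r$ as in Lemma 9.**

**Lemma 11 (Lower-Level Floor).** *For $0.4K\le k\le K$, it holds that $\langle c,z_k\rangle_*\le-qs_*+o(1)$.*

*Proof.* Fix $\epsilon\in(0,s_*)$ and let $\ell=-q(s_*-\epsilon)$. By (8) and (12), for $j\ge K/3$,

$$\Phi_{j+1}-\Phi_j\le-\tfrac12\|\hat d_j\|^2+C\theta.$$

Consider $L$ consecutive steps in $[K/3,K]$ on which $\Phi_j\ge\ell$. If one of them is not quiet, the total change of $\Phi$ is at most $-\frac12\theta\log^3K+C\theta L\le-\theta L$.

If all are quiet, then (15) and (16) give $\Phi_j=-qs_j+o(1)$, and hence $s_j\le s_*-\epsilon/2$. For $s_*=\mu/2$, all these steps would be $\epsilon_K'$-unstable, which $\mathcal G_K$ excludes. For $s_*>\mu/2$, we have $\kappa_j=G^2s_*^3$, and

$$\frac{\Lambda_jm_j}{\theta_j}=G^2s_j-\frac{G^2s_*^3}{s_j^2}(1-\omega\theta_js_j)+o(1)\le G^2(s_j-s_*)+o(1).$$

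By (12), each of these steps then decreases $\Phi$ by at least $G^2\epsilon\theta/3$.

Lemma 7 now gives $\Phi_k\le\ell+o(1)$ for $k\ge0.4K$. The claim follows from (15), since $h_k\ge0$ and $\epsilon$ is arbitrary. ∎

### A.4 Absence of Large Oscillations

It remains to exclude that an oscillation born at the edge grows to order one. We do so through the limiting dynamics. For $z\ne0$, define

$$\Lambda(z)=\frac{[-\langle c,z\rangle]_+}{\|z\|^2},\qquad D(z)=c+\Lambda(z)z.$$

**Lemma 12 (Rigidity).** *Let $(z_j)_{j\le0}$ be a bounded sequence in $\operatorname{range}H$ with $z_{j+1}=z_j-HD(z_j)$ and $\langle c,z_j\rangle_*\le-q\mu/2$. Then $D(z_j)=0$ for all $j\le0$.*

*Proof.* Write $d_j=D(z_j)\in\operatorname{range}H$. Since $\langle c,d_j\rangle=\|d_j\|^2$, we have $\langle c,z_{j+1}\rangle_*=\langle c,z_j\rangle_*-\|d_j\|^2$. Hence $\sum_j\|d_j\|^2<\infty$ and, as $j\to-\infty$, $\langle c,z_j\rangle_*\to-qs$ for some $s\ge\mu/2$. From $\Lambda(z_j)z_j\to-c$ we then get $\Lambda(z_j)\to1/s$ and $z_j\to-sc$.

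Let $y_j=z_j+sc$ and $Y_j=\|y_j\|_*^2\asymp\|y_j\|^2$, and consider only sufficiently negative $j$. Then $\langle z_j,d_j\rangle=0$ and $d_j=Pd_j+\|d_j\|^2c/G^2$, so that

$$\begin{aligned}Y_{j+1}-Y_j&=-2s\|d_j\|^2+\langle Hd_j,d_j\rangle\\&=-2s\|d_j\|^2+\langle HPd_j,Pd_j\rangle+\frac{2\|d_j\|^2}{G^2}\langle Hc,Pd_j\rangle+\mathcal O(\|d_j\|^4).\end{aligned}\tag{18}$$

If $s>\mu/2$, this is nonpositive. Since $Y_j\to0$ as $j\to-\infty$, it follows that $Y_j=0$.

If $s=\mu/2$, we cancel the cubic term over two steps. Let $E$ be the orthogonal projector onto the eigenspace of $PHP$ for $\mu$, and set $u_j=Ed_j$ and $w_j=Pd_j-u_j$. For some $\gamma>0$,

$$\langle HPd_j,Pd_j\rangle\le\mu\|d_j\|^2-\gamma\|w_j\|^2.$$

The cubic term in (18) equals $\phi(u_j)+\mathcal O(\|w_j\|\|d_j\|^2+\|d_j\|^4)$, where $\phi(u)=2\|u\|^2\langle Hc,u\rangle/G^2$. Young's inequality gives

$$Y_{j+1}-Y_j\le\phi(u_j)+C\|d_j\|^4.\tag{19}$$

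The maps $D$ and $\Lambda$ are smooth near $-sc$, where they take the values $0$ and $2/\mu$. Consequently $\|d_j\|\le C\|y_j\|$ and $\|d_{j+1}\|\le C\|d_j\|$, and both $\Lambda(z_j)$ and $\Lambda(z_{j+1})$ equal $2/\mu+\mathcal O(\|y_j\|)$. Moreover, $u_j=\Lambda(z_j)Ez_j$ and $EHd_j=\mu u_j+\mathcal O(\|d_j\|^2)$. Thus

$$u_{j+1}=\Lambda(z_{j+1})\big(\Lambda(z_j)^{-1}-\mu\big)u_j+\mathcal O(\|d_j\|^2)=-u_j+\mathcal O(\|y_j\|\|d_j\|).$$

As $\phi$ is a homogeneous cubic, $\phi(u_j)+\phi(u_{j+1})=\mathcal O(\|y_j\|\|d_j\|^3)$. Adding (19) at $j$ and $j+1$ yields

$$Y_{j+2}\le(1+C\|d_j\|^2)Y_j.$$

Hence $Y_j\le\exp\big(C\sum_l\|d_l\|^2\big)Y_{j-2i}$ for every $i\ge1$. Letting $i\to\infty$ gives $Y_j=0$ again.

In both cases, $z_j=-sc$ for all sufficiently negative $j$. This is a fixed point with $D(-sc)=0$, which proves the claim. ∎

**Lemma 13 (Vanishing Direction).** *For $0.45K\le k\le K$, it holds that $\hat d_k=o(1)$.*

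*Proof.* By Lemma 11, $\|z_k\|$ is bounded away from zero on $[0.4K,K]$. There, (5) gives $\hat d_k=D(z_k)+o(1)$, and Taylor expansion of $\nabla g$ gives $z_{k+1}=z_k-HD(z_k)+o(1)$ for $k<K$.

Suppose the claim fails. Then there are $\epsilon>0$, horizons $K_i\to\infty$, admissible trajectories, and times $k_i\in[0.45K_i,K_i]$ with $\|\hat d_{k_i}\|\ge\epsilon$. Along a diagonal subsequence, $z_{k_i+j}$ converges for every $j\le0$. By Lemma 11, the limit satisfies the hypotheses of Lemma 12. Its last term $z$ has $\|D(z)\|\ge\epsilon$, a contradiction. ∎

### A.5 Proofs of Theorem 1 and Proposition 4

Let $0.45K\le k\le K$. By Lemmas 11 and 13, (16) holds at every such step, with $s_k\ge s_*-o(1)$. In particular, $\Lambda_k\asymp1$ and

$$m_k=\theta_k\big(G^2s_k^2-\kappa/s_k+o(1)\big).\tag{20}$$

By (7), $\langle c,\hat d_k\rangle=o(\|\hat d_k\|)+\mathcal O(\theta)$, and so

$$\langle H\hat d_k,\hat d_k\rangle\le(\mu+o(1))\|\hat d_k\|^2+C\theta\|\hat d_k\|.$$

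For a fixed $s>\mu/2$, define $W_k=\Psi_k+s\Phi_k+qs^2/2$. Then (15) gives

$$W_k=\tfrac q2(s_k-s)^2+sh_k+o(1),\tag{21}$$

while Lemma 8 and Young's inequality give

$$W_{k+1}-W_k\le-\tfrac12\big(s-\tfrac\mu2\big)\|\hat d_k\|^2-(1-s\Lambda_k)m_k+C\big(\nu^2+\theta^2+K^{-1}\big).\tag{22}$$

**Proof of (2).** Fix $\epsilon>0$ and take $s=s_*+\epsilon$. The last term of (22) is $o(\theta)$, and $W_{k+1}-W_k\le C\theta$ at every step. Suppose that $W_k\ge3q\epsilon^2$.

- If step $k$ is not quiet, then (22) gives $W_{k+1}-W_k\le-\theta$.
- If it is quiet, then $h_k=o(1)$, and (21) gives $|s_k-s|\ge2\epsilon$. As $s_k\ge s-\epsilon-o(1)$, we must have $s_k\ge s+2\epsilon$. Since $\kappa\le G^2s_*^3$, (20) and (22) give $W_{k+1}-W_k\le-\gamma\theta$.

By Lemma 7, $W_k\le3q\epsilon^2+o(1)$ on $J_K$. Then (21) and $h_k\ge0$ give $|s_k-s_*|\le4\epsilon$. As $\epsilon$ is arbitrary, $s_k=s_*+o(1)$ on $J_K$. Together with (16), $x_k=o(1)$ and $\nabla g(x_k)/\eta_k=z_k+\mathcal O(\nu)$, this proves (2).

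**Proof of (3).** On $J_K$, (20) gives

$$\Lambda_km_k=\theta_k\big(G^2s_*-\kappa/s_*^2+o(1)\big)=\theta_k(\Gamma+o(1)).$$

We sum (12) over $J_K$. Since $\Phi_k$ is bounded and $K\theta\to\infty$, we obtain

$$\sum_{k\in J_K}\|\hat d_k\|^2=(\Gamma+o(1))\sum_{k\in J_K}\theta_k.$$

The map $(y,z)\mapsto y-\langle y,z\rangle z/\|z\|^2$ is Lipschitz near $(c,-s_*c)$. At $(c_k,z_k)$ it equals $\hat d_k+\mathcal O(\theta)$, by (5). At $(\nabla f(x_k),\nabla g(x_k)/\eta_k)$ its squared norm is $\mathcal R(x_k)$, because the two gradients have a negative inner product. Hence

$$\sqrt{\mathcal R(x_k)}=\|\hat d_k\|+\mathcal O(\nu+\theta).\tag{23}$$

By (6), $\mathcal R(x_k)=\|\hat d_k\|^2+o(\|\hat d_k\|^2+\theta)$, and (3) follows. ∎

**Proof of Proposition 4.** Here $s_*>\mu/2$ and $\kappa_k=G^2s_*^3$, so we may take $s=s_*$ in (22). Let $\tau=s_*\Lambda_k$ and $\chi=\|\hat d_k\|+\nu+\eta$. By (14), $x_k=\mathcal O(\chi)$, and thus $\|\Lambda_kz_k\|^2=\|\hat d_k-c_k\|^2=G^2+\mathcal O(\chi)$. Since $(1-\tau)(1-\tau^3)\ge(1-\tau)^2$,

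$$(1-\tau)m_k=\theta_k\Lambda_k^{-2}(1-\tau)\big[G^2(1-\tau^3)+\mathcal O(\chi)\big]+\mathcal O(\theta^2)\ge-C\theta\chi^2-C\theta^2.$$

Summing (22) over $J_K$ and absorbing the terms $C\theta\|\hat d_k\|^2$ gives

$$\frac1K\sum_{k\in J_K}\|\hat d_k\|^2\le C\big(\nu^2+\theta^2+\theta\eta^2+K^{-1}\big).$$

The result follows from (23). ∎

### A.6 Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** By the Borel–Cantelli lemma, almost surely $\mathcal G_K$ holds for all large $K$. On $\mathcal A$, there are arbitrarily large $k_0$ with $\|x_{k_0}\|\le r$. Theorem 1 with $K=4k_0$ gives $\|x_k\|\le\epsilon_K\le r$ on $[2k_0,4k_0]$. Repeating this from $2k_0,4k_0,\dots$ gives $\|x_k\|\le r$ for all $k\ge2k_0$. Hence (2) and (3) hold for all large $K$.

Now let $\bar\rho>0$. For fixed $\nabla g_k$, the map $\nabla f_k\mapsto\hat d_k$ preserves the component orthogonal to $\nabla g_k$. Along $\nabla g_k$, it is piecewise affine with slopes $1$ and $\rho_k/(\|\nabla g_k\|^2+\rho_k)>0$. It is therefore continuous and onto, so $x_{k+1}$ has full support. In particular, $\mathbb P(\|x_{k_0}\|\le r)>0$ for every $k_0\ge1$.

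Fix a large $k_0$, and let $K_i=8\cdot4^ik_0$ for $i\ge0$. Conditionally on $\|x_{k_0}\|\le r$, all the events $\mathcal G_{K_i}$ hold with probability at least $1-\sum_iK_i^{-2}>0$. In that case, induction gives $\|x_{K_i/2}\|\le\epsilon_{K_i}\le r$ for all $i$, since $K_i/2=K_{i+1}/8$. Thus $\mathcal A$ occurs. ∎

**Proof of Corollary 3.** Under Schedule (4), we have $s_*=\mu/2$, $\Gamma=\mu G^2/2>0$ and $\theta_k\asymp t_k^{2a-1}$.

In the horizon-dependent case, $N_K$ is uniform. We apply Theorem 1 with $k_0=0$ and keep only the indices in $J_K\setminus\{K\}$. Omitting $k=K$ does not affect the limit in (3), since $\mathcal R(x_K)=o(1)$ and $K\theta\to\infty$. Both lower bounds follow.

In the anytime case, Corollary 2 provides a deterministic $j_0$ and an event of positive probability on which

$$\|\nabla g(x_k)\|^2\ge\gamma k^{-2a}\quad\text{for }k\ge2^{j_0},\qquad\sum_{k\in J_{2^j}}\theta_k\mathcal R(x_k)\ge\gamma\,2^{j(4a-1)}\quad\text{for }j\ge j_0.$$

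On this event, $\sum_{k<K}\theta_k\|\nabla g(x_k)\|^2=\Omega(\log K)$. Each index belongs to at most two of the sets $J_{2^j}$. Hence $\sum_{k<K}\theta_k\mathcal R(x_k)$ is $\Omega(1)$, $\Omega(\log K)$ or $\Omega(K^{4a-1})$ for $a<1/4$, $a=1/4$ or $a>1/4$, respectively. Taking expectations and dividing by $\sum_{k<K}\theta_k\asymp K^{2a}$ gives the stated bounds.

Finally, under the hypotheses of [6], the upper bound in Table 1 gives $\mathbb E\|\nabla g(x_{N_K})\|^2\to0$. By Fatou's lemma and $\sum_k\theta_k=\infty$, almost surely $\liminf_k\|\nabla g(x_k)\|=0$. If $g$ is strongly convex, this makes $x^*$ an accumulation point, so $\mathbb P(\mathcal A)=1$. ∎
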